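# Adaptive Spatial Quickest Detection on Roadmaps: When Mixing Does Not Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive ensemble CUSUM algorithm of Srivastava, Pasqualetti and Bullo, a vehicle recomputes its visit probabilities after every observation. On a roadmap, it can take only one Markov chain step toward these probabilities before they change again. We ask how much detection speed this lag costs.

Call a routing rule *balanced* if the weight of each region can be written as a function of the statistics of the other regions. Their rule is balanced. For a balanced rule and a single anomaly that appears in steady state just after a visit, we compute the expected detection delay exactly. Counted in iterations, it depends on neither the roadmap nor the chain, however slowly the chain mixes. For one vehicle with transition probabilities bounded below, the formula extends to other onset times with a mean error bounded uniformly in the threshold. Conversely, for one vehicle and finite-valued statistics, only balanced rules have visit frequencies that are independent of the chain. Finally, we determine the smallest weighted steady-state iteration count over balanced rules, for one vehicle or a synchronized team. It is given by a new square-root law.

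**Index Terms:** quickest detection, persistent surveillance, adaptive routing, Markov chains, insensitivity.

## I. Introduction

A surveillance vehicle should return more often to the regions that look suspicious. Srivastava et al. (2013) achieve this by keeping one cumulative sum (CUSUM) statistic per region and turning the statistics into visit probabilities. A ground vehicle cannot sample these probabilities directly, since it can only move to a neighboring region. It therefore follows a Metropolis–Hastings or fastest mixing chain that has them as its stationary distribution.

Remark 3 of that paper cautions that performance then depends on how fast the chain converges relative to its moving target. The concern is natural. A single observation can change the target substantially, whereas a random walk on a line of $n$ regions needs order $n^2$ steps to mix. We show that the lag nevertheless has no cumulative cost for a large class of routing rules.

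**Our setup and approach.** We separate the *routing rule*, which gives the desired probabilities, from its *implementation*, which is the chain the vehicle follows. We then examine the system only at the visits to one region. For balanced rules, the steady-state law of the other statistics at these instants is preserved whatever that region reports. An anomaly therefore leaves this law unchanged, and a transient detection problem reduces to a sequence of equilibrium calculations.

**Related work.** Srivastava et al. (2013) compute the delay of stationary policies. For their adaptive policy they give an upper bound that is exponential in the threshold, derived along the expected evolution of the statistics, and they support the benefit of adaptation by simulation. Agharkar and Bullo (2016) study detection on roadmaps with a fixed chain; see also Duan and Bullo (2021). For a fixed chain, Kac's formula shows that the mean number of steps between visits depends only on the stationary distribution. Our result extends this fact to chains driven by the detector.

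Adaptive sampling has been studied extensively when every data stream is available at every step. Xu et al. (2021) prove second-order optimality of the policy that stays with a stream until its statistic returns to zero. Gopalan et al. (2021), Zhang and Mei (2023) and Veeravalli et al. (2024) treat randomized sampling and controlled sensing. Chains with moving targets are commonly analyzed by requiring slow adaptation (Roberts and Rosenthal, 2007; Rajagopalan et al., 2009). We make no such requirement.

The equilibrium law in Lemma 4 is of a known type. Belopolskaya and Suhov (2015) construct such laws for continuous-time processes that interact with an environment, and the same structure underlies the sampler of Carlin and Chib (1995). The equivalence of balance and insensitivity has a precedent in queueing, where it concerns service time distributions (Bonald and Proutière, 2002). To our knowledge, the results on detection delay and the converse theorem below are new.

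**Paper contributions.** This work makes four contributions.

First, for every balanced rule and every threshold, we give the exact expected delay of an anomaly that appears in steady state just after a visit (Theorem 7). The expected number of iterations is the same for all implementations.

Second, we locate the effect of mixing (Theorem 8). For reversible implementations in equilibrium, the mean number of iterations before the first visit is at most its value with frozen statistics. For one vehicle with transition probabilities bounded below, an arbitrary onset time causes a mean error that does not grow with the threshold.

Third, for one vehicle and finite-valued statistics, we show that balance is necessary for the visit frequencies to be independent of the implementation (Theorem 9).

Fourth, we apply the formula to design, using the steady-state iteration count as the criterion. With equal priors, the rule of Srivastava et al. beats their efficient stationary policy at large thresholds, but by a factor of at most $\sqrt2$ (Theorem 10). We also find the optimal value over all balanced rules (Theorem 11).

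## II. Problem Setup

There are $n\ge2$ regions. A *roadmap* is a connected undirected graph on the regions with a loop at every vertex. The set $x$ of regions observed in one iteration is a *configuration*. Configurations belong to a family $\mathcal X$ that covers all regions. For one vehicle, $\mathcal X$ consists of the singletons. For $m$ synchronized vehicles at distinct regions, it consists of sets of size $m$.

We work under the following assumptions.

- **(A1)** Observations are independent. At region $k$ they have density $f_k^0$ in nominal conditions and $f_k^1$ under an anomaly. The two densities have the same support, and their Kullback–Leibler divergence $\mathcal D_k$ is positive and finite.
- **(A2)** Region $k$ has a statistic $s_k\in[0,\eta]$. An observation $y$ there replaces it by $(s_k+\ell_k(y))^+$, where $\ell_k=\log(f^1_k/f^0_k)$. If the result exceeds the threshold $\eta>0$, an alarm is raised and $s_k$ is reset to $0$.
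- **(A3)** Given the route and the observations, an iteration that moves from $x$ to $x'$ has finite mean duration $\theta(x,x')$. For one vehicle, $\theta(i,j)=d_{ij}+\bar T_j$, with travel time $d_{ij}\ge0$ and mean processing time $\bar T_j>0$.

Setting $\theta\equiv1$ counts iterations. We write $s=(s_1,\dots,s_n)$, and all functions of $s$ are assumed measurable.

**Definition 1 (*Routing rule and implementation*).** A routing rule assigns to each $s$ a positive probability vector $q(s)$ on $\mathcal X$. An implementation is a family of irreducible stochastic matrices $P_s$ with $q(s)P_s=q(s)$, each of which either has a positive diagonal or is reversible and aperiodic. An iteration from the state $(x,s)$ draws $x'$ from $P_s(x,\cdot)$, observes every region in $x'$, and updates their statistics. □

Examples are independent sampling, $P_s(x,x')=q_{x'}(s)$, and the fastest mixing reversible chain on a roadmap. Another is the Metropolis–Hastings chain, which moves from $i$ to a neighbor $j\neq i$ with probability
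$$
\min\Big\{\frac1{n_i},\ \frac{q_j(s)}{q_i(s)\,n_j}\Big\}.
$$
Here $n_i$ counts the neighbors of $i$, including $i$ itself. We assume no continuity of $P_s$ in $s$ and no uniform mixing rate.

**Definition 2 (*Balanced rule*).** A rule is balanced if $q_x(s)=b_x(s)/\sum_{x'}b_{x'}(s)$ for bounded positive functions $b_x$ such that $b_x$ does not depend on $s_j$ for any $j\in x$. □

**Remark 1 (*Score rules*).** A *score rule* has the form
$$
q_x(s)\propto\prod_{j\in x}g_j(s_j),
$$
where each $g_j$ lies between two positive constants. Every score rule is balanced, with $b_x=\prod_{j\notin x}1/g_j(s_j)$. Algorithm 3 of Srivastava et al. (2013) is the single vehicle score rule
$$
g_j(a)=\frac{q_j^\dagger}{\sqrt{1+e^{-a}}},\qquad q_j^\dagger=\frac{\mathcal D_j^{-1/2}}{\sum_i\mathcal D_i^{-1/2}}. \tag{1}
$$
We call it the *logistic rule*. The vector $q^\dagger$ is their efficient stationary policy for equal priors. □

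## III. Ensemble CUSUM Algorithm in Steady State

This section collects two preliminary results, one for a single statistic and one for the closed loop.

### A. CUSUM statistic at one region

Let $K_k$ be the transition kernel of $s_k$ under one nominal observation. By (A1), there are $\kappa,p>0$ such that, at every region, a nominal observation has log-likelihood ratio at most $-\kappa$ with probability at least $p$. Hence $K_k$ satisfies Doeblin's condition at the state $0$. It has a unique invariant law $\nu_k$, and $K_k^t(a,\cdot)\to\nu_k$ in total variation for every $a$.

Let $S_t$ be the sum of $t$ log-likelihood ratios at region $k$, and let $\sigma=\min\{t\ge1:S_t\notin(0,\eta]\}$. Let $\Lambda_t$ be the statistic after $t$ observations there, and let $\tau$ be the index of the first alarm. We take $\Lambda_0=0$ unless stated otherwise. With subscripts $0$ and $1$ denoting nominal and anomalous observations, define
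$$
L_k=\mathbb E_1[\tau],\qquad c_k=\frac{\mathbb E_0[\sigma]}{\mathbb P_1(S_\sigma>\eta)},\qquad \rho_k=\int\sqrt{f^0_kf^1_k}<1 .
$$
Thus $L_k$ is the mean number of iterations needed by a vehicle that never leaves region $k$. It tends to infinity with $\eta$.

**Lemma 3 (*Occupation measure*).** The following statements hold:

(i) for every bounded function $F$,
$$
\mathbb E_1\sum_{t=0}^{\tau-1}F(\Lambda_t)=c_k\int e^aF(a)\,\nu_k(da);
$$

(ii) $1/\nu_k(\{0\})\le c_k\le1/(1-\rho_k)$, and as $\eta\to\infty$ the constant $c_k$ increases to
$$
c_k^\infty=\exp\sum_{t\ge1}\frac{\mathbb P_0(S_t>0)+\mathbb P_1(S_t\le0)}{t}.
$$

*Proof.* For $i=0,1$, let $\Gamma_i(da)=\sum_{t\ge0}\mathbb P_i(\sigma>t,\,S_t\in da)$. The likelihood ratio of $t$ observations is $e^{S_t}$, so $\Gamma_1(da)=e^a\Gamma_0(da)$. The statistic regenerates at time $\sigma$, so $\nu_k=\Gamma_0/\mathbb E_0[\sigma]$. Under an anomaly, the number of cycles up to the alarm has mean $1/\mathbb P_1(S_\sigma>\eta)$. Wald's identity gives (i).

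The first inequality in (ii) follows from $\nu_k(\{0\})=1/\mathbb E_0[\sigma]$. Let $\sigma_-=\inf\{t\ge1:S_t\le0\}$. As $\eta$ grows, $\mathbb E_0[\sigma]$ increases to $\mathbb E_0[\sigma_-]$, and $\mathbb P_1(S_\sigma>\eta)$ decreases to $\mathbb P_1(\sigma_-=\infty)$. The Sparre Andersen identities (Feller, 1971, Section XII.7) give
$$
\mathbb E_0[\sigma_-]=e^{\sum_t\mathbb P_0(S_t>0)/t},\qquad \mathbb P_1(\sigma_-=\infty)=e^{-\sum_t\mathbb P_1(S_t\le0)/t}.
$$
This identifies the limit. Finally,
$$
\mathbb P_0(S_t>0)+\mathbb P_1(S_t\le0)=\mathbb E_0\min\{1,e^{S_t}\}\le\mathbb E_0e^{S_t/2}=\rho_k^t,
$$
so $c_k^\infty\le1/(1-\rho_k)$. ∎

The reciprocal of $c_k^\infty$ is the $L$-number of Lorden (1977).

### B. Equilibrium of the closed loop

Fix a balanced rule and put $\nu=\bigotimes_j\nu_j$. Multiply all $b_x$ by one constant so that
$$
\mu(x,ds)=b_x(s)\,\nu(ds)
$$
is a probability measure. Let $\phi_k=\mu(k\in x)$.

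**Lemma 4 (*Equilibrium*).** In nominal conditions, $\mu$ is invariant and ergodic for every implementation.

*Proof.* Let $P$ be the Markov operator of the move. Let $K$ be that of the observation, which applies $K_j$ to each coordinate $j\in x$. An iteration has operator $PK$.

Under $\mu$, the law of $x$ given $s$ is $q(s)$, so $\mu P=\mu$. Given $x$ and the statistics outside $x$, those inside $x$ have law $\bigotimes_{j\in x}\nu_j$, by balance. Hence $\mu K=\mu$.

Let $F$ be bounded with $F=PKF$ almost everywhere. In $L^2(\mu)$,
$$
\|F\|=\|PKF\|\le\|KF\|\le\|F\|.
$$
Equality in Jensen's inequality shows that, for almost every $s$, the function $KF(\cdot,s)$ is constant on the support of each row of $P_s$. Under either condition of Definition 1, it is then constant on $\mathcal X$. Therefore $F=KF$, and $F$ does not depend on $x$.

Letting $t\to\infty$ in $F=K^tF$ shows that $F$ does not depend on $s_j$ for $j\in x$. The configurations cover all regions, so $F$ is constant almost everywhere. ∎

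Each state $(x,0)$ is an atom of $\mu$. By the ergodic theorem, $\mu$ therefore gives the long-run averages of the algorithm started from zero statistics. In particular, $\phi_k$ is the visit frequency of region $k$.

For a score rule, define
$$
h_j=\Big(\int\frac{d\nu_j}{g_j}\Big)^{-1},\qquad \tilde\nu_j(da)=\frac{h_j}{g_j(a)}\,\nu_j(da).
$$
Then
$$
\mu(x,ds)\propto\prod_{j\in x}h_j\,\nu_j(ds_j)\prod_{j\notin x}\tilde\nu_j(ds_j). \tag{2}
$$

## IV. Adaptive Ensemble CUSUM Algorithm on a Roadmap

We first compute the delay of balanced rules, then consider other onset times and unbalanced rules, and finally turn to design.

### A. Analysis for balanced rules

Fix a region $k$ and write $s=(a,z)$, where $a=s_k$ and $z$ collects the other statistics. A *visit* is an iteration that observes region $k$. Define the finite measure
$$
\mu^a(x,dz)=b_x(a,z)\prod_{j\ne k}\nu_j(ds_j).
$$
By balance, its restriction to $\{k\in x\}$ does not depend on $a$. We write this restriction as $\phi_k\lambda_k$. Thus $\lambda_k$ is the steady-state law of $(x,z)$ just after a visit.

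**Definition 5 (*Steady-state delay*).** Start with $s_k=a$ and $(x,z)\sim\lambda_k$. From then on, let region $k$ be anomalous and the other regions nominal. The expected time until the alarm at region $k$ is denoted by $\Phi_k(a)$. For the customary initial value $a=0$, this time is denoted by $\delta_k$ and the number of iterations by $N_k$. □

Define
$$
\bar\theta(s)=\sum_{x,x'}q_x(s)P_s(x,x')\theta(x,x'),\qquad R_k(a)=\frac1{\phi_k}\int\bar\theta(a,z)\,d\mu^a .
$$

**Lemma 6 (*State at the visits*).** Fix any sequence $a_0,a_1,\dots$ in $[0,\eta]$. Suppose that $s_k$ starts at $a_0$ and is set to $a_t$ at the $t$-th visit, while the other regions are nominal. If $(x,z)\sim\lambda_k$ initially, then $(x,z)\sim\lambda_k$ after every visit. Counting the start as visit $0$, the mean time from visit $t$ to visit $t+1$ is $R_k(a_t)$.

*Proof.* Consider the chain on $(x,z)$ in which $s_k$ is held at $a$. The proof of Lemma 4, with coordinate $k$ omitted from $K$, shows that $\mu^a$ is invariant and ergodic for this chain.

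We use Kac's theorem (Kac, 1947) in the following standard form. Let a chain have a finite ergodic invariant measure $\pi$, and start it from $\pi$ conditioned on a set $A$ with $\pi(A)>0$. Then its state at the first return to $A$ has the same law. Moreover, the expected sum of a function $F\ge0$ over the states before that return, including the initial state, is $\pi(A)^{-1}\int F\,d\pi$.

Apply this with $\pi=\mu^a$, $A=\{k\in x\}$ and $F(x,z)=\sum_{x'}P_{(a,z)}(x,x')\theta(x,x')$. An excursion started from $\lambda_k$ ends with law $\lambda_k$ and has mean duration $R_k(a)$.

Moves precede updates, so from visit $t$ through visit $t+1$ the actual system follows this chain with $a=a_t$. Since $\lambda_k$ is the same for every $a$, induction on $t$ proves the lemma. ∎

**Theorem 7 (*Exact delay*).** For a balanced rule, any implementation and any threshold, the following statements hold:

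(i) the steady-state delay is
$$
\Phi_k(a)=\mathbb E_1\Big[\sum_{t=0}^{\tau-1}R_k(\Lambda_t)\,\Big|\,\Lambda_0=a\Big],\qquad
\mathbb E[\delta_k]=\frac{c_k}{\phi_k}\,\mathbb E_\mu\big[e^{s_k}\bar\theta(s)\big];
$$

(ii) if $\theta(x,x')$ depends only on $x'$, then $\Phi_k$ does not depend on the implementation, and in particular neither does
$$
\mathbb E[N_k]=L_k+\frac{c_k}{\phi_k}\,\mathbb E_\mu\big[e^{s_k}\mathbf 1_{\{k\notin x\}}\big]; \tag{3}
$$

(iii) for a score rule,
$$
\mathbb E[N_k]=L_k+c_k\Big(\frac1{\phi_k}-1\Big)\int e^a\,\tilde\nu_k(da), \tag{4}
$$
and for one vehicle this equals
$$
L_k+\Big(\sum_{j\ne k}h_j\Big)\,\mathbb E_1\sum_{t=0}^{\tau-1}\frac1{g_k(\Lambda_t)}. \tag{5}
$$

*Proof.* Draw the successive observations at region $k$ in advance, independently of everything else, and condition on them. This fixes $\tau$ and $\Lambda_0,\dots,\Lambda_{\tau-1}$. Lemma 6 gives the formula for $\Phi_k$. Lemma 3(i) and the identity $\mu=\nu_k(da)\,\mu^a$ then give the formula for $\mathbb E[\delta_k]$.

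If $\theta$ depends only on $x'$, then $\bar\theta(s)=\sum_{x'}q_{x'}(s)\theta(x')$, which does not involve $P_s$. For (3), take $\theta\equiv1$. The event $\{k\in x\}$ contributes $c_k\int e^a\,d\nu_k$, which equals $L_k$ by Lemma 3(i).

Equation (4) follows from (2) and (3). For one vehicle, $\phi_k=h_k/\sum_jh_j$, and Lemma 3(i) turns (4) into (5). ∎

**Remark 2 (*Travel times*).** For one vehicle,
$$
R_k(a)=\int\frac{\bar\theta(a,z)}{q_k(a,z)}\,\lambda_k(dz). \tag{6}
$$
The integrand is the mean return time of the chain with all statistics frozen. Such an average would ordinarily be an approximation for slow adaptation, but here it is exact. The roadmap affects the delay only through the mean travel time of a single step. □

### B. Analysis for arbitrary onset

An anomaly that appears while the vehicle is far away must wait for a first visit, and a slow chain makes this wait long. The next theorem bounds the effect. Let $H_s(x)$ be the mean number of steps that the fixed chain $P_s$ needs to reach $\{x':k\in x'\}$ from $x$. Put
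$$
V(z)=\sum_{j\ne k}e^{s_j/2}.
$$

**Theorem 8 (*Arbitrary onset*).** For a balanced rule, with all regions other than $k$ nominal, the following statements hold:

(i) if every $P_s$ is reversible and the initial state has law $\mu$, then the mean number of iterations that precede the first visit is at most $\mathbb E_\mu[H_s(x)]$;

(ii) suppose there is one vehicle and $P_s(i,j)\ge\varepsilon>0$ for all $s$ on all edges and loops of a roadmap. If the anomaly appears in the state $(x,a,z)$, then its expected delay differs from $\Phi_k(a)$ by at most $CV(z)$. Moreover, from zero initial statistics, $\mathbb E[V]\le C$ at every iteration. The constant $C$ depends only on $n$, $\varepsilon$, $\max\theta$ and the densities, and not on $\eta$.

*Proof.* For the first statement, restrict $\mu$ to $B=\{k\notin x\}$ and work in $L^2(B,\mu)$. Let $Q$ be the restriction of $P$ to $B$. It is a self-adjoint contraction, and $K$ is a contraction with $K1=1$. For $0<\beta<1$, put
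$$
F=\sum_{t\ge0}(\beta KQ)^t1,\qquad F_0=\sum_{t\ge0}(\beta Q)^t1,\qquad u=F-F_0 .
$$
The state after the first move has law $\mu$. Hence, as $\beta\uparrow1$, the quantities $\langle1,F\rangle$ and $\langle1,F_0\rangle$ increase to the two sides of the claimed inequality.

We have $F=K(1+\beta QF)=K(F_0+\beta Qu)$. Therefore $\|F_0+u\|^2\le\|F_0+\beta Qu\|^2$. Expanding and using self-adjointness gives
$$
2\langle1,u\rangle=2\langle(I-\beta Q)F_0,u\rangle\le\|\beta Qu\|^2-\|u\|^2\le0 .
$$
This proves (i).

For the second statement, put $\rho=\max_j\rho_j$, $\gamma=1-\varepsilon^n(1-\rho)$ and $C_1=n\varepsilon^{-n}$. From any state, a given region is observed within $n$ iterations with probability at least $\varepsilon^n$. The mean number of iterations to the next visit is therefore at most $C_1$.

*Drift.* A nominal observation at region $j$ changes $e^{s_j/2}$ by at most $1-(1-\rho)e^{s_j/2}$ in conditional mean. Summing up to a stopping time $D$ of finite mean gives $\mathbb E[V_D]\le V_0+\mathbb E[D]$. If each $j\ne k$ is observed by time $D$ with probability at least $\varepsilon^n$, keeping the negative term from its first observation gives
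$$
\mathbb E[V_D]\le\gamma V_0+\mathbb E[D]. \tag{7}
$$
Iterating (7) with $D=n$ proves the bound on $\mathbb E[V]$.

Let $U_a$ be the kernel of $z$ from one visit to the next when $s_k=a$. An excursion from $k$ follows a given simple path to $j$ with probability at least $\varepsilon^n$. So (7) yields $U_aV\le\gamma V+C_1$. Every product $U=U_{a_1}\cdots U_{a_{n-1}}$ then satisfies $UV\le\gamma V+nC_1$. Since $\lambda_kU_a=\lambda_k$ and $V$ is bounded, we also have $\int V\,d\lambda_k\le C_1/(1-\gamma)$.

*Minorization.* Let $r=3nC_1/(1-\gamma)$ and $V(z)\le r$. Consider the following $n-1$ excursions. For each $j\ne k$ in turn, the vehicle follows a simple path to $j$, stays for $\lceil2\kappa^{-1}\log r\rceil$ iterations, and returns along the path. Require also that every log-likelihood ratio observed outside $k$ be at most $-\kappa$. This event ends with $z=0$, and its probability is at least some $p_0>0$ that depends on neither $\eta$ nor the $a_t$.

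*Contraction.* Theorem 1.3 of Hairer and Mattingly (2011) states the following. Suppose that $UV\le\gamma V+C'$, and that $U(z,\cdot)$ dominates $p_0$ times a fixed probability measure on $\{V\le r\}$, where $r>2C'/(1-\gamma)$. Then $U$ contracts the distance $\int(1+\xi V)\,d|\lambda-\lambda'|$ between probability measures by a factor $\bar\gamma<1$. The constants $\xi>0$ and $\bar\gamma$ depend only on $\gamma,C',r,p_0$.

Condition on the observations at region $k$, and compare the given initial state with the one in Definition 5. At the first visit, the mean of $V$ is at most $V(z)+C_1$. Applying the contraction block by block, the law of the other statistics at visit $t\ge1$ is within
$$
C_2V(z)\,\bar\gamma^{\lfloor(t-1)/(n-1)\rfloor}
$$
of $\lambda_k$ in total variation, with $C_2$ independent of $\eta$. From any state, the mean time to the next visit is at most $C_1\max\theta$. Use this bound directly for the wait until the first visit, and multiply it by the total variation bound for each later excursion. The resulting geometric series proves (ii). ∎

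For the logistic rule, the ratios $q_j/q_i$ are bounded uniformly in $s$ and $\eta$. Statement (ii) thus applies, with $\varepsilon$ independent of $\eta$, to independent sampling and to the Metropolis–Hastings chain on any roadmap. From a common state, their expected iteration counts differ by a bounded amount as $\eta\to\infty$.

### C. Analysis for unbalanced rules

We now show that insensitivity characterizes balance. The long-run number of false alarms per iteration at region $k$ is $\phi_k/\mathbb E_0[\tau]$, so the next result also applies to false alarm rates.

**Theorem 9 (*Necessity of balance*).** Consider one vehicle. Suppose that each $\nu_j$ has a finite support $\mathcal S_j$ with at least two points, and let $q$ be any rule on $\mathcal S=\prod_j\mathcal S_j$. Let $\mathcal P$ be the set of its reversible implementations with positive entries. For any fixed $k$, the nominal visit frequency $\phi_k$ is constant on $\mathcal P$ if and only if $q$ is balanced.

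*Proof.* Sufficiency is Lemma 4. Suppose that $\phi_k$ is constant on $\mathcal P$.

Record the state $(i,s)$ after each move. For $P\in\mathcal P$, this gives an irreducible finite chain with kernel $KP$, so $\phi_k<1$. Let $\mu^+$ be its invariant law and let $\mu^-=\mu^+K$. Let $W$ solve the Poisson equation
$$
W=\mathbf 1_{\{i=k\}}-\phi_k+KPW,\qquad\mu^+W=0. \tag{8}
$$
The entries of $\mu^\pm$ and $W$ are rational functions of $P$. They are continuous wherever $KP$ has a single closed class.

For a second implementation $\hat P$, integrating (8) against its invariant law gives
$$
\hat\phi_k-\phi_k=\hat\mu^-(\hat P-P)W. \tag{9}
$$

Fix $s^*\in\mathcal S$. Let $v$ and $u$ be the functions $\mu^-(\cdot,s^*)/q(s^*)$ and $W(\cdot,s^*)$, each centered in $L^2(q(s^*))$. The operator
$$
Bf=v\langle u,f\rangle+u\langle v,f\rangle
$$
is self-adjoint and annihilates constants. Adding $\epsilon B$ to $P_{s^*}$ therefore keeps $P$ in $\mathcal P$ for small $\epsilon$. Dividing (9) by $\epsilon$ and letting $\epsilon\to0$ gives
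$$
0=\langle v,Bu\rangle=\|v\|^2\|u\|^2+\langle u,v\rangle^2 .
$$
Now $\mathcal P$ is a nonempty open convex subset of an affine space, and $\|v\|^2$ and $\|u\|^2$ are rational functions on it. One of them must vanish identically.

We show that $u$ does not. Let $\mathcal F=\{s:s_j=s_j^*\text{ for all }j\ne k\}$. Define $P^\circ$, in the closure of $\mathcal P$, to be the identity for $s\in\mathcal F\setminus\{s^*\}$ and independent sampling for all other $s$. Under $P^\circ$, every state leads to $(k,s^*)$:

- If $i=k$ and $s\in\mathcal F$, the vehicle can stay until $s=s^*$.
- Otherwise, it can stay until an observation leaves $s\notin\mathcal F$. It can then bring $s_k$ to $s_k^*$, and afterwards adjust the other statistics, without meeting $\mathcal F\setminus\{s^*\}$.

Thus $KP^\circ$ has a single closed class, and $\phi_k<1$ at $P^\circ$ by continuity. Average (8) over the states $(k,s)$ with $s\in\mathcal F$, using the weights $\nu_k(s_k)$. Since $\nu_kK_k=\nu_k$, all terms with $s\ne s^*$ cancel, leaving
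$$
1-\phi_k=\nu_k(s_k^*)\,u(k).
$$
Hence $u\ne0$ at $P^\circ$, and also at nearby points of $\mathcal P$.

It follows that $v\equiv0$ for every $s^*$. For any $P\in\mathcal P$, the vector $\mu^-(\cdot,s)$ is therefore proportional to $q(s)$ for every $s$. Then $\mu^+=\mu^-P=\mu^-$, so $\mu^+K=\mu^+$. As a function of $s_i$, the quantity $\mu^+(i,s)$ is thus invariant for $K_i$, and hence a multiple of $\nu_i$. The functions $b_i(s)=\mu^+(i,s)/\nu(s)$ satisfy Definition 2. ∎

### D. Design for single vehicle

We compare the logistic rule (1) with the stationary policy $q^\dagger$ at the same threshold. A dagger marks the delays of the latter, so that $\mathbb E[N_k^\dagger]=L_k/q_k^\dagger$. Put $\alpha_j=\int\sqrt{1+e^{-a}}\,\nu_j(da)$. By Lemma 3(ii),
$$
1+(\sqrt2-1)(1-\rho_j)\le\alpha_j\le\sqrt2 . \tag{10}
$$

**Theorem 10 (*Performance of the logistic rule*).** The steady-state delays of the logistic rule satisfy the following statements:

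(i) for every implementation,
$$
\mathbb E[N_k]=L_k+\frac{L_k'}{q_k^\dagger}\sum_{j\ne k}\frac{q_j^\dagger}{\alpha_j},
$$
where $L_k'=\mathbb E_1\sum_{t<\tau}\sqrt{1+e^{-\Lambda_t}}$ lies in $[L_k,\,L_k+c_k/2]$;

(ii) the ratio $\mathbb E[N_k]/\mathbb E[N_k^\dagger]$ is at least $1/\sqrt2$ for every $\eta$, and its limit superior as $\eta\to\infty$ is less than $1$;

(iii) if both policies use independent sampling and the travel times satisfy the triangle inequality, then (ii) also holds for $\mathbb E[\delta_k]/\mathbb E[\delta_k^\dagger]$.

*Proof.* Since $h_j=q_j^\dagger/\alpha_j$, the formula in (i) is (5). The bounds on $L_k'$ follow from $1\le\sqrt{1+e^{-a}}\le1+e^{-a}/2$ and Lemma 3(i). Statement (ii) follows from (10), because $c_k$ is bounded and $L_k\to\infty$.

For (iii), define the function
$$
G(g)=\sum_ig_i\bar T_i+\frac{\sum_{i,j}g_ig_jd_{ij}}{\sum_ig_i},
$$
which is homogeneous of degree one. Then $\mathbb E[\delta_k^\dagger]=L_kG(q^\dagger)/q_k^\dagger$. By (6), $R_k(a)=\mathbb E[G(g)]/g_k(a)$, where the statistics $s_j$, $j\ne k$, have laws $\tilde\nu_j$. With $q=g/\sum_ig_i$,
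$$
\frac{\partial G}{\partial g_l}=\bar T_l+\sum_{i,j}q_iq_j(d_{il}+d_{lj}-d_{ij})\ge\bar T_l .
$$
We have $q^\dagger/\sqrt2\le g\le q^\dagger$ and $\int g_j\,d\tilde\nu_j=h_j$. Therefore
$$
\frac{G(q^\dagger)}{\sqrt2}\le\mathbb E[G(g)]\le G(q^\dagger)-\sum_{j\ne k}\bar T_jq_j^\dagger\Big(1-\frac1{\alpha_j}\Big).
$$
Since $\mathbb E_1\sum_{t<\tau}1/g_k(\Lambda_t)=L_k'/q_k^\dagger$, Theorem 7(i) and (10) give both claims. ∎

### E. Design for one or more vehicles

Let $1\le m<n$, and let $w_1,\dots,w_n>0$ be weights. Define
$$
\phi_k^*=\min\{1,\zeta\sqrt{w_kc_k}\},\qquad J^*=\sum_kw_k\Big(L_k-c_k+\frac{c_k}{\phi_k^*}\Big),
$$
where $\zeta$ is chosen so that $\sum_k\phi_k^*=m$.

**Theorem 11 (*Optimal balanced routing*).** For $m$ synchronized vehicles and the steady-state delay, the following statements hold:

(i) every balanced rule whose configurations have at most $m$ elements satisfies $\sum_kw_k\mathbb E[N_k]\ge J^*$;

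(ii) on every roadmap, score rules come arbitrarily close to $J^*$.

In particular, the optimal value for one vehicle is
$$
J^*=\sum_kw_k(L_k-c_k)+\Big(\sum_k\sqrt{w_kc_k}\Big)^2 .
$$

*Proof.* Since $e^{s_k}\ge1$, equation (3) gives $\mathbb E[N_k]\ge L_k-c_k+c_k/\phi_k$. The frequencies satisfy $\phi_k\le1$ and $\sum_k\phi_k\le m$. Under these constraints, $\phi^*$ satisfies the Karush–Kuhn–Tucker conditions for the convex function $\sum_kw_kc_k/\phi_k$. This proves (i).

For (ii), let $\mathcal X$ consist of all sets of size $m$. Choose $\phi\in(0,1)^n$ close to $\phi^*$, with sum $m$. Every such vector is the vector of inclusion probabilities of a law on $\mathcal X$ proportional to $\prod_{j\in x}h_j$, for some positive $h$ (Chen et al., 1994).

Take scores with $g_k(a)=Mg_k(0)$ for $a>0$, and scale $g_k$ so that its harmonic mean under $\nu_k$ is $h_k$. By (2), the visit frequencies equal $\phi$ for every $M$. Moreover,
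$$
1\le\int e^a\,d\tilde\nu_k\le1+\frac{e^\eta}{M\nu_k(\{0\})}.
$$
By (4), $\mathbb E[N_k]\to L_k-c_k+c_k/\phi_k$ as $M\to\infty$.

It remains to implement the rule on the roadmap. In each iteration, one uniformly chosen vehicle attempts a Metropolis–Hastings step with weights $g_j(s_j)$. The step is canceled if another vehicle occupies its destination. For neighbors $i$ and $j$, the probability flux between $y\cup\{i\}$ and $y\cup\{j\}$ is proportional to
$$
\min\{g_i/n_i,\ g_j/n_j\}\prod_{l\in y}g_l
$$
in both directions, so the chain preserves $q(s)$. The loops make its diagonal positive. It is irreducible because the edge transpositions of a connected graph generate all permutations. ∎

**Remark 3 (*Square-root law*).** The stationary design of Srivastava et al. visits region $k$ in proportion to $\sqrt{w_k/\mathcal D_k}$. With optimal balanced feedback, $1/\mathcal D_k$ is replaced by $c_k$. The cost of sharing the vehicles, $J^*-\sum_kw_kL_k$, then stays bounded as $\eta\to\infty$.

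As $M\to\infty$, a vehicle stays at a region until its statistic returns to zero. This is the dwelling principle of Xu et al. (2021). Theorem 11 shows that it yields the exact infimum within the balanced class, and supplies the visit frequencies. □

## V. Numerical Results

The following values are evaluations of the formulas above. In both examples, the log-likelihood ratio is $\pm\log2$. Its sign is positive with probability $1/3$ in nominal conditions and $2/3$ under an anomaly.

**Example 1 (*Balanced rules*).** Take one vehicle, four identical regions, equal weights and $\eta=9.5\log2$. Then $\nu_k(j\log2)=(2^{10-j}-1)/2036$ for $j=0,\dots,9$. This gives $L_k\approx27.00$ and $c_k\approx5.96$. The values below hold on the line, the ring and the complete graph alike.

| Rule | $\mathbb E[N_k]$ |
|---|---|
| Uniform stationary policy | 108.0 |
| Logistic rule (1) | 96.2 |
| Score $g(a)=e^{a/2}$ | 64.5 |
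| Infimum in Theorem 11 | 44.9 |

The third row comes from replacing the probability $e^a/(1+e^a)$ in the logistic rule by the odds $e^a$. □

**Example 2 (*An unbalanced rule*).** Take two regions and $\eta=1.5\log2$. In units of $\log2$, each statistic lies in $\{0,1\}$, and $\nu_j=(3/4,1/4)$. Consider a nearly greedy rule that breaks ties in favor of region 1: let $q_2/q_1=1/\epsilon$ if $s_2>s_1$, and $q_2/q_1=\epsilon$ otherwise.

Let the vehicle sample independently, except that it stays put when $s$ equals one value $s^\circ$. The same dynamics preserve any rule that differs from $q$ only at $s^\circ$, and one such rule is balanced. The invariance argument of Lemma 4 then gives:

| $s^\circ$ | $b_1$ at $s_2=0,1$ | $b_2$ at $s_1=0,1$ | $\phi_2/\phi_1$ |
|---|---|---|---|
| $(1,1)$ | $1,\ \epsilon^2$ | $\epsilon,\ \epsilon$ | $4\epsilon/(3+\epsilon^2)$ |
| $(0,0)$ | $1,\ 1$ | $1/\epsilon,\ \epsilon$ | $(3+\epsilon^2)/(4\epsilon)$ |

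Both chains have a single closed class, so these values are limits of those of implementations in $\mathcal P$. For small $\epsilon$, the same rule can therefore direct almost all observations to either region, depending on its implementation. □

## VI. Conclusions

We asked what an adaptive surveillance policy loses when its routing chain cannot keep up with its target. For balanced rules and an anomaly that follows a steady-state visit, it loses nothing in expected iterations. For one vehicle with transition probabilities bounded below, other onset times contribute a mean error that is bounded in the threshold. For one vehicle with finite-valued statistics, balance is exactly the condition under which the visit frequencies are independent of the chain.

Several questions remain. Theorem 9 is not proved for continuous statistics. Theorem 11 optimizes iterations within the balanced class, and it does not trade travel time against the wait for the first visit. Asynchronous teams and anomalies that begin simultaneously at several regions are also outside the present analysis.
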